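# On the Regret of Coded Caching against the Unrestricted Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online coded caching with $N$ files, $K$ users and caches of size $M$. The benchmark is the best static scheme in hindsight, with no restriction on placement or delivery. We show that no online policy comes within a constant factor of this oracle on polynomial horizons. For every $a\ge1$ there is $\gamma>0$ such that, for large $K$ and horizons $T\le K^a$, every policy can be forced to transmit $K^{\gamma}$ times as much as the oracle. This holds even if the policy's caches are $K^\gamma$ times larger and the requests are i.i.d. over time. We also show that the minimax regret is exponential in $K$: for $2\le M\le N/2$, large libraries and long horizons, it is $N^{K/2-O(1)}\sqrt T$ up to a factor depending only on $K$. Both effects come from coded placement. Against all uncoded placements with optimal delivery, the regret is at most $K\sqrt{MT\ln(eN/M)}$, which is tight up to the logarithm. It follows that, for correlated requests, coded placement can beat every uncoded placement by a factor polynomial in $K$.

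## I. Introduction

Content delivery networks fill caches near their users when traffic is light, in order to send less when it is heavy. Maddah-Ali and Niesen [1], [2] showed that such caches also let one coded broadcast serve users who want different files.

Much of the subsequent theory says that simple schemes are order-optimal. Storing plain pieces of the files, called *uncoded placement*, is within a factor of about 2 of the information-theoretic optimum for worst-case and uniform requests [3]. It is within a constant factor when users draw requests independently from any common popularity distribution [4]. Coded placement is known to improve the exact tradeoff, including when the request types are restricted [5], [6].

In practice the request statistics have to be learned. Pedarsani et al. [7] gave an order-optimal online scheme for a slowly changing catalog, and [8], [9] treat an unknown popularity distribution. For a single cache and adversarial requests, the optimal regret is of order $\sqrt{MT}$ [11], [12].

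Nayak, Reddy and Karamchandani [10] introduced adversarial regret for coded caching. They identified the natural benchmark: the best fixed placement in hindsight, used with optimal delivery. Since this oracle has no known characterization, they restricted both policy and oracle to schemes that apply [2] to a subset of the files, a class motivated by the order-optimality result of [4]. They proved $O(\sqrt T)$ regret, with a coefficient exponential in $N$, and asked for universal lower bounds.

In this paper we return to the unrestricted oracle. We ask whether an online policy can approach it, exactly or within a constant factor, after a number of slots polynomial in the size of the system. The answer to both questions is no.

### Novelty and Contributions

- **No online policy is order-optimal (Theorem 1).** We construct a static coded placement that behaves almost as if the caches were refilled with knowledge of the next request. It does so on superpolynomially many request profiles, and past requests say nothing about the profiles not yet seen.
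- **The minimax regret is exponential in the number of users (Theorem 2).** For large libraries, one cannot do much better than learning a separate parameter for each of the $N^K$ profiles.
- **Uncoded placements are learnable (Theorem 3).** Polynomial regret is achievable against all of them, even with optimal nonlinear delivery. This oracle is stronger than that of [10].

To our knowledge, these are the first regret bounds for the unrestricted oracle. The lower bounds apply to randomized, nonlinear and computationally unbounded policies.

The main new ingredient is the placement of Section III-A. Its analysis uses the degree-splitting rank argument of Croot, Lev and Pach [14], in a form close to Petrov's [15]. Lemma 3 is a linear-algebraic version of Potechin's amortized branching programs [16], whose idea has also been used in secret sharing [17]. Hiding many independent choices in a rank function to defeat learning goes back to Balcan and Harvey [18]; here the function must be realized by an actual code. The upper bounds use standard online convex optimization [19], applied to a single cache in [11], [13].

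## II. Problem Formulation

A server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $\{0,1\}^F$, and reaches $K$ users over an error-free broadcast link. A *scheme* with cache size $M$ consists of a file size $F$ and two phases.

1. **Placement phase:** User $k$ stores $Z_k$, an arbitrary function of the files with at most $MF$ bits. The placement is *uncoded* if every $Z_k$ is a subset of the file bits.
2. **Delivery phase:** Given a request profile $\mathbf d\in[N]^K$, the server broadcasts a function of the files with $L(\mathbf d)F$ bits. Each user $k$ must recover $W_{d_k}$ from this message, $Z_k$ and $\mathbf d$.

We call $L$ the *rate function* of the scheme. We consider only $L\le K$, since the requested files can always be sent directly. Let $\mathcal L(M)\subseteq[0,K]^{N^K}$ be the closure of the set of rate functions, and let $\mathcal L_u(M)$ be the same set for uncoded placements. Both are convex by memory sharing.

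In slot $t$, an online policy $\pi$ chooses $L_t\in\mathcal L(M)$ using $\mathbf d_1,\dots,\mathbf d_{t-1}$, the horizon $T$ and its own randomness. Cache updates are free. The cumulative rates of the policy and of the oracle are
$$
L^\pi(T)=\sum_{t=1}^T\mathbb E[L_t(\mathbf d_t)],\qquad L^{o}(T)=\min_{L\in\mathcal L(M)}\sum_{t=1}^T L(\mathbf d_t).
$$
The minimax regret is
$$
R^*(T)=\inf_\pi\ \max_{\mathbf d_1,\dots,\mathbf d_T}\big(L^\pi(T)-L^{o}(T)\big).
$$
We write $R_u^*(T)$ when the oracle minimizes over $\mathcal L_u(M)$ instead. We use the following form of the cut-set bound of [1].

**Proposition 1.** *Suppose that, over the profiles $\mathbf d^1,\dots,\mathbf d^B$, a fixed set of $m$ users requests $Bm$ distinct files. Then $\sum_b L(\mathbf d^b)\ge m(B-M)$ for every $L\in\mathcal L(M)$.*

*Proof.* The $B$ messages and the $m$ caches determine $Bm$ independent files. ∎

Section III describes our static scheme and our online algorithm. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

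## III. Our Proposed Scheme and Algorithm

### A. A static placement for the oracle

The parameters are a power of two $Q\ge2$, an even integer $s\ge2$ and an integer $B\ge 2$. Put
$$
n=Qs/2,\qquad \Omega=\{0,\dots,Q-1\}^n,\qquad F=(Q-1)^{n-s}.
$$
For $\alpha\in\Omega$, let $I(\alpha)=\{i:\alpha_i=Q-1\}$. A set $I$ equals $I(\alpha)$ for exactly $(Q-1)^{n-|I|}$ points, and this is a multiple of $F$ when $|I|\le s$. We can therefore partition $\{\alpha:|I(\alpha)|\le s\}$ into blocks $\Omega_1,\dots,\Omega_m$ of size $F$, with $I(\alpha)$ equal to a fixed set $I_j$ on $\Omega_j$.

**Users and requests.** There is a user $(j,y)$ for each $j\in[m]$ and $y\in\{0,1\}^{I_j}$. The files are $W_{b,j}$, for $b\in[B]$ and $j\in[m]$, and one further file $W_0$. For $x\in\{0,1\}^n$ and $b\in[B]$, define the profile $\mathbf d(x,b)$ as follows. For each $j$, user $(j,x|_{I_j})$ is *active* and requests $W_{b,j}$. Every other user requests $W_0$. The profile determines both $x$ and $b$.

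Fix a code $\mathcal C\subseteq\{0,1\}^n$ with pairwise Hamming distances greater than $n/4$, and an **arbitrary** function $f:\mathcal C\to[B]$. The scheme will serve all profiles $\mathbf d(x,f(x))$, $x\in\mathcal C$, at low rate.

**Shift operators.** For $x\in\{0,1\}^n$, define commuting linear maps $Y_1(x),\dots,Y_n(x)$ on $\mathbb F_2^\Omega$ by
$$
(Y_i(x)v)(\alpha)=\begin{cases}v(\alpha+e_i),&\alpha_i<Q-1,\\ x_i\,v(\alpha+e_i),&\alpha_i=Q-1,\end{cases}
$$
with addition in $\Omega$ taken modulo $Q$. Thus $Y_i(x)$ is a shift in direction $i$ that wraps around exactly when $x_i=1$.

Write a function $g:\{0,1\}^n\to\mathbb F_2$ as its multilinear polynomial $g(z)=\sum_S g_S\prod_{i\in S}z_i$, and let $A_g(x)=g(Y_1(x),\dots,Y_n(x))$. Explicitly,
$$
(A_g(x)v)(\alpha)=\sum_{S\subseteq[n]}g_S\Big(\prod_{i\in S\cap I(\alpha)}x_i\Big)v(\alpha+\mathbf 1_S).\tag{1}
$$

**Placement phase.** Let $g_b$ be the indicator of the set of points at distance less than $n/8$ from some codeword $x$ with $f(x)=b$. Let $P_b\in\mathbb F_2^\Omega$ equal $W_{b,j}$ on each block $\Omega_j$, and zero outside the blocks. Define
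$$
Z(x)=\sum_{b=1}^B A_{g_b}(x)P_b .
$$
By (1), the restriction of $Z(x)$ to $\Omega_j$ depends on $x$ only through $x|_{I_j}$. User $(j,y)$ stores this restriction for $x|_{I_j}=y$. This takes $F$ bits, so the cache size is 1.

**Delivery phase.** For the profile $\mathbf d(x,f(x))$ with $x\in\mathcal C$, the server sends $W_0$ and a description of $Z(x)-P_{f(x)}$. The $j$th active user subtracts the $j$th block of this vector from its cache and obtains $W_{f(x),j}$. All other profiles are served directly.

The vector $Z(x)-P_{f(x)}$ has a short description, because it lies in a small subspace that does not depend on the files.

**Proposition 2.** *The number of active users satisfies $Q^s/2\le m\le(2Q)^s$, and there are at most $(4Q)^s$ users in all. For every $f$ and every $x\in\mathcal C$, the scheme serves $\mathbf d(x,f(x))$ at rate at most $5B\varepsilon m$, where $\varepsilon=e^{-s/(256Q)}$.*

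### B. An online algorithm for uncoded placements

An uncoded placement is described by the fractions $p(i,S)$ of file $i$ stored by exactly the users in $S\subseteq[K]$. These lie in the polytope
$$
\mathcal P=\Big\{p\ge0:\ \sum_S p(i,S)=1\ \ \forall i,\quad \sum_i\sum_{S\ni k}p(i,S)\le M\ \ \forall k\Big\}.
$$
Let $\beta_{\mathbf d}(p)$ be the optimal delivery rate for large files. It is a convex function on the nonnegative orthant (Lemma 6). Let $D(p\|p')=\sum_{i,S}p(i,S)\ln\frac{p(i,S)}{p'(i,S)}$.

**Algorithm 1: Mirror descent on subfile sizes**

1. Set $\eta=\sqrt{8M\ln(eN/M)/T}$ and $p_1(i,S)=(M/N)^{|S|}(1+M/N)^{-K}$.
2. For $t=1,\dots,T$:
   - **Placement phase:** fill the caches according to $p_t$.
   - **Delivery phase:** receive $\mathbf d_t$ and deliver at rate $\beta_{\mathbf d_t}(p_t)$.
   - Take a subgradient $h_t$ of $\beta_{\mathbf d_t}$ at $p_t$, and set $p_{t+1}=\arg\min_{p\in\mathcal P}\{\eta\langle h_t,p\rangle+D(p\|p_t)\}$.

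The algorithm evaluates optimal index coding rates, and we make no claim about its running time.

## IV. Main Results

### 1) Unrestricted oracle

Our first result rules out order-optimal online policies.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $a\ge1$, let $\Delta\ge2$ be an integer, and consider a coded caching problem with $K$ users and $N\ge K$ files, where*
$$
\ln K\ \ge\ c_0\,a\ln^2(2a)\,\ln\Delta .
$$
*Then there are a number $\rho\ge1$ and a finite family of distributions $\mathcal D_f$ on request profiles such that:*

1. *For each $f$, a static binary linear scheme with cache size $1$ has rate at most $\rho$ on every profile in the support of $\mathcal D_f$.*
2. *For each $T\le K^a$ and each online policy with cache size $\Delta$, there is an $f$ such that the policy's expected cumulative rate on i.i.d. profiles from $\mathcal D_f$ is at least $\Delta\rho T$.*

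**Remark 1.** For fixed $a$, the ratio $\Delta$ can be a fixed power of $K$, and the oracle's file size is polynomial in $K$. For any fixed $\Delta$, the theorem applies up to horizons $\exp(\Omega((\ln K/\ln\ln K)^2))$. In particular, it applies when policy and oracle have the same cache size $M\in[1,\Delta]$. The result is asymptotic, and our $c_0$ is large.

**Corollary 1.** *For all $r\ge 0$ and $\theta\in(0,1]$ there is $\gamma>0$ such that, for $M=1$ and all large $N=K$, no policy guarantees*
$$
L^\pi(T)\le K^\gamma L^{o}(T)+K^{r}\,T^{1-\theta}
$$
*for all horizons and request sequences.*

Our second result concerns additive regret, for which the obstruction lasts exponentially long.

**Theorem 2.** *Consider a coded caching problem with $N$ files, $K\ge2$ users and integer cache size $M\ge2$. Suppose that $q=\lfloor\frac{N-M-1}{K-1}\rfloor\ge2$. Then, for every $T$,*
$$
\frac{\min\big\{T,\sqrt{q^{K-1}T}\big\}}{16KMN^2}\ \le\ R^*(T)\ \le\ K\min\big\{T,\sqrt{N^KT}\big\}.
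$$

**Remark 2.** For $M=2$ and $N=2K+1$, the regret is $\Omega(T/K^3)$ until $T=2^{K-1}$. For fixed $K$, $2\le M\le N/2$ and $T\ge N^K$, the coefficient of $\sqrt T$ lies between $\Omega(N^{(K-7)/2})$ and $O(N^{K/2})$. Unlike Theorem 1, this lower bound uses files of doubly exponential size.

### 2) Uncoded oracle

**Theorem 3.** *For a coded caching problem with $N$ files, $K$ users and cache size $0<M\le N$, Algorithm 1 gives*
$$
R_u^*(T)\le K\sqrt{\tfrac12MT\ln(eN/M)} .
$$
*If $M$ is an integer and $N\ge2KM$, then $R_u^*(T)\ge\frac K4\min\{T,\sqrt{MT}\}$.*

**Remark 3.** The schemes of [10] use uncoded placement, so the upper bound also holds against their oracle. Algorithm 1 itself is not confined to their class.

**Remark 4.** Corollary 1 fails for $\gamma=1$ when $r=2$ and $\theta=1/2$. Given any scheme, let user $k$ instead store a fraction $I(W_i;Z_k)/F$ of each file $i$ uncoded. These fractions sum to at most $M$, since the files are independent. Unicast delivery then costs $\sum_kH(W_{d_k}|Z_k)/F\le KL(\mathbf d)$. Hence Algorithm 1 pays at most $KL^{o}(T)$ plus the bound of Theorem 3.

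Comparing Theorems 1 and 3 gives a statement in which no learning is involved. It shows that the order-optimality of uncoded placement [3], [4] does not extend to correlated requests.

**Corollary 2.** *There is $\gamma>0$ such that, for all large $N=K$, some distribution on request profiles has the following property. Every uncoded placement with cache size $K^\gamma$, under optimal delivery, has expected rate at least $K^\gamma$ times that of a coded placement with cache size $1$.*

## V. Conclusions and Future Work

Some restriction of the oracle, such as the one in [10], is necessary for polynomial regret, even if a constant factor in rate and memory is conceded. Restricting the oracle to uncoded placement is sufficient, and its delivery can remain arbitrary.

We do not know whether a large multiplicative gap can last for exponentially many slots, since Theorem 1 reaches only quasi-polynomial horizons. The exact power of $N$ in Theorem 2 is also open. Our hard instances correlate the users strongly, and it would be useful to determine the regret when users request independently.

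## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[4] J. Zhang, X. Lin and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, 2018.

[5] Z. Chen, P. Fan and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, 2016.

[6] S. Shao, J. Gómez-Vilardebó, K. Zhang and C. Tian, "On the fundamental limits of coded caching systems with restricted demand types," arXiv:2006.16557.

[7] R. Pedarsani, M. A. Maddah-Ali and U. Niesen, "Online coded caching," *IEEE/ACM Trans. Netw.*, 2016.

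[8] A. Nayak, S. F. Shah and N. Karamchandani, "On the regret of online coded caching," *NCC*, 2024.

[9] M. Bahadori, S. P. Shariatpanahi and B. Bahrak, "TopRank-based delivery rate optimization for coded caching under non-uniform demands," arXiv:2603.07292.

[10] A. Nayak, K. S. Reddy and N. Karamchandani, "On the regret of coded caching with adversarial requests," *IEEE ITW*, 2024; arXiv:2409.12387.

[11] G. S. Paschos, A. Destounis, L. Vigneri and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[12] R. Bhattacharjee, S. Banerjee and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085.

[13] T. Si Salem, G. Neglia and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588.

[14] E. Croot, V. F. Lev and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small," *Ann. of Math.*, 2017.

[15] F. Petrov, "Combinatorial results implied by many zero divisors in a group ring," arXiv:1606.03256.

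[16] A. Potechin, "A note on amortized branching program complexity," *CCC*, 2017.

[17] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," *TCC*, 2018.

[18] M.-F. Balcan and N. J. A. Harvey, "Learning submodular functions," *STOC*, 2011.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[20] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein, "Broadcasting with side information," *FOCS*, 2008.

## VI. Appendix

### A. Proof of Proposition 2

We first show that $A_g(x)$ is close in rank to a scalar whenever $g$ is constant near $x$. Note that $\varepsilon=e^{-n/(128Q^2)}$.

**Lemma 1.** *For each $x\in\{0,1\}^n$ there are subspaces $U,U'\subseteq\mathbb F_2^\Omega$, with $\operatorname{codim}U\le\varepsilon Q^n$ and $\dim U'\le\varepsilon Q^n$, such that*
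$$
\big(A_g(x)-g(x)\,\mathrm{Id}\big)U\subseteq U'
$$
*for every $g$ that is constant on the points at distance less than $n/8$ from $x$.*

*Proof.* View $\mathbb F_2^\Omega$ as $(\mathbb F_2^Q)^{\otimes n}$. Then $Y_i(x)$ acts on the $i$th factor as a $Q\times Q$ matrix $Y$ with $Y^Q=x_i\,\mathrm{Id}$. Let $J=Y-x_i\,\mathrm{Id}$. Since $Q$ is a power of two and the characteristic is two,
$$
J^Q=Y^Q-x_i\,\mathrm{Id}=0.
$$
The matrices $\mathrm{Id},Y,\dots,Y^{Q-1}$ are linearly independent, because their first rows are distinct unit vectors. Hence $J^{Q-1}\ne0$, and $\mathbb F_2^Q$ has a basis $u,Ju,\dots,J^{Q-1}u$.

Tensoring these bases gives a basis $(u_\nu)_{\nu\in\Omega}$ of $\mathbb F_2^\Omega$, which depends on $x$ but not on $g$. The map $J_i=Y_i(x)-x_i\,\mathrm{Id}$ sends $u_\nu$ to $u_{\nu+e_i}$ if $\nu_i<Q-1$, and to zero otherwise. Call $|\nu|=\sum_i\nu_i$ the degree of $u_\nu$.

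Expand the multilinear polynomial $g(x+z)$ as $\sum_Sc_S\prod_{i\in S}z_i$. By Möbius inversion over $\mathbb F_2$,
$$
c_S=\sum_{S'\subseteq S}g(x+\mathbf 1_{S'}).
$$
Thus $c_\emptyset=g(x)$, and $c_S=2^{|S|}g(x)=0$ for $0<|S|<n/8$. Substituting $z_i=J_i$ gives
$$
A_g(x)-g(x)\,\mathrm{Id}=\sum_{|S|\ge n/8}c_S\prod_{i\in S}J_i .
$$
This map raises degree by at least $n/8$. With $\mu=n(Q-1)/2$, it therefore sends
$$
U=\operatorname{span}\{u_\nu:|\nu|\ge\mu-n/16\}\quad\text{into}\quad U'=\operatorname{span}\{u_\nu:|\nu|\ge\mu+n/16\}.
$$
For uniform $\nu$, the degree is a sum of $n$ independent variables in $[0,Q]$ and has mean $\mu$. By Hoeffding's inequality, each of the two tails has probability at most $\exp(-2(n/16)^2/(nQ^2))=\varepsilon$. ∎

*Counting users.* For uniform $\alpha$ we have $\mathbb E|I(\alpha)|=s/2$. Markov's inequality gives
$$
Q^n/2\le mF\le Q^n.\tag{2}
$$
Since $F\le Q^{n-s}$, we get $m\ge Q^s/2$. Since $(n-s)/(Q-1)\le s/2$, we also get
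$$
m\le Q^s\Big(1+\frac1{Q-1}\Big)^{n-s}\le Q^se^{s/2}\le(2Q)^s.
$$
There are at most $2^sm\le(4Q)^s$ users.

*Rate calculation.* Fix $x\in\mathcal C$. The open balls of radius $n/8$ around the codewords are disjoint. Hence each $g_b$ is constant on the ball around $x$, with value 1 exactly when $b=f(x)$. It follows that
$$
Z(x)-P_{f(x)}=\sum_{b=1}^B\big(A_{g_b}(x)-g_b(x)\,\mathrm{Id}\big)P_b .
$$
Take $U,U'$ from Lemma 1, and a complement $U^c$ of $U$. For all values of the files, this vector lies in the subspace
$$
U'+\sum_b\big(A_{g_b}(x)-g_b(x)\,\mathrm{Id}\big)U^c.
$$
By (2), its dimension is at most $(B+1)\varepsilon Q^n\le4B\varepsilon mF$. The server sends the coordinates of the vector in a fixed basis of the subspace. Including $W_0$, the rate is at most $4B\varepsilon m+1$. This is at most $5B\varepsilon m$, because
$$
B\varepsilon m\ge\varepsilon Q^s\ge1.\tag{3}
$$
∎

### B. Proof of Theorem 1

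*Parameters.* Let $Q$ be the least power of two with $Q\ge128a\ln(4Q)$. Then $Q=O(a\ln(2a))$ and $Q\ln(4Q)=O(a\ln^2(2a))$. Choose $c_0$ so that the hypothesis implies
$$
\ln K\ge2^{13}\,Q\ln(4Q)\ln\Delta .
$$
Use the construction of Section III-A with $B=2\Delta$ and $s=2\lfloor\ln K/(4\ln(4Q))\rfloor$. Then
$$
\frac{\ln K}{4\ln(4Q)}\le s\le\frac{\ln K}{2\ln(4Q)},
$$
which gives
$$
(4Q)^s\le\sqrt K,\qquad \frac n8=\frac{Qs}{16}\ge2a\ln K,\qquad \ln\frac1\varepsilon=\frac{s}{256Q}\ge8\ln\Delta.\tag{4}
$$
The last inequality implies $\Delta\le2^s$. So the construction uses at most $\sqrt K$ users and $Bm+1\le2\sqrt K+1\le N$ files. The remaining users always request $W_0$. The file size is at most $Q^n\le K^{Q/4}$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. A greedy choice therefore gives a code $\mathcal C$ with distances greater than $n/4$ and
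$$
|\mathcal C|\ge e^{n/8}\ge K^{2a}\ge2K^a.
$$
For $f:\mathcal C\to[B]$, let $\mathcal D_f$ be the law of $\mathbf d(x,f(x))$ for uniform $x\in\mathcal C$. Put $\rho=m/(4\Delta)$.

*The oracle.* By (4), $\varepsilon\le\Delta^{-8}\le1/(64\Delta^2)$. Proposition 2 bounds the rate by $10\Delta\varepsilon m\le\rho$. Together with (3), this also shows that $\rho\ge1$.

*The policy.* Choose $f$ uniformly at random. Independently, choose $x_1,\dots,x_T$ i.i.d. uniform on $\mathcal C$, and let $\mathbf d_t=\mathbf d(x_t,f(x_t))$. With probability at least $1-T/|\mathcal C|\ge1/2$, the codeword $x_t$ differs from all earlier ones.

On this event, condition on $x_1,\dots,x_t$, on $f(x_1),\dots,f(x_{t-1})$ and on the policy's randomness. Then $L_t\in\mathcal L(\Delta)$ is fixed, while $f(x_t)$ is uniform on $[B]$. Proposition 1, applied to the $m$ users that are active for $x_t$, gives
$$
\frac1B\sum_{b=1}^BL_t(\mathbf d(x_t,b))\ge m\Big(1-\frac\Delta B\Big)=\frac m2 .
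$$
The expected cumulative rate is therefore at least $mT/4=\Delta\rho T$. Some fixed $f$ attains at least this average. ∎

### C. Proof of Theorem 2

*Upper bound.* Online gradient descent with a tuned constant step has regret at most $D_0G\sqrt T$ on a compact convex set of diameter $D_0$, when gradients have norm at most $G$ [19]. The loss $L\mapsto L(\mathbf d_t)$ is linear with a gradient of norm 1, and $\mathcal L(M)$ has diameter at most $K\sqrt{N^K}$. The bound $KT$ is trivial.

*Lower bound.* We construct a request distribution with $2^{q^{K-1}}$ schemes that are all optimal in expectation. The oracle then picks the one that best fits the realized requests. We use four lemmas.

**Lemma 2.** *If $S$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables and $v=\mathbb ES^2$, then $\mathbb E|S|\ge\frac12\min\{v,\sqrt v\}$.*

*Proof.* We have $\mathbb ES^4\le v+3v^2$. Hölder's inequality gives $v\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. Hence $\mathbb E|S|\ge v/\sqrt{1+3v}$. ∎

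For the rest of this subsection, let $k=K-1$ and $\mathcal X=\mathbb Z_q^k$. Let $\Lambda$ be the $\mathbb F_4$-vector space with a basis vector $e_h$ for each function $h:\mathcal X\to\mathbb Z_3$.

**Lemma 3.** *For every $f:\mathcal X\to\{0,1\}$ there are linear maps $\Gamma_{i,c}:\Lambda^{4k}\to\Lambda^4$, for $i\in[k]$ and $c\in\mathbb Z_q$, with the following properties. For $x\in\mathcal X$ and $E=(E_1,\dots,E_{4k})$, consider the $4k$ components of $\Gamma_{1,x_1}(E),\dots,\Gamma_{k,x_k}(E)$.*

1. *Together with $E_{4k}$, they determine $E$.*
2. *If $f(x)=1$, they determine $E$ by themselves.*
3. *If $f(x)=0$, the last component of $\Gamma_{k,x_k}(E)$ is determined by the other $4k-1$.*

*Proof.* Let $\omega\in\mathbb F_4$ have order 3. Define invertible maps on $\Lambda$ by
$$
S_ze_h=e_{h(\cdot+z)},\qquad \Psi e_h=\omega^{h(0)}e_h,\qquad\Theta e_h=e_{h+f}.
$$
The map $S_{-x}\Psi S_x$ multiplies $e_h$ by $\omega^{h(x)}$. Therefore
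$$
\Theta^{-1}(S_{-x}\Psi S_x)\,\Theta\,(S_{-x}\Psi^{-1}S_x)=\omega^{f(x)}\,\mathrm{Id}.
$$
Each of the four maps $S_{\pm x}$ is a product of $k$ shifts, one for each coordinate of $x$. Absorb $\Psi^{\pm1}$ and $\Theta^{\pm1}$ into adjacent factors. We obtain invertible maps $\Phi_j(c)$, for $j\in[4k]$ and $c\in\mathbb Z_q$, such that
$$
\Phi_{4k}(x_{i(4k)})\cdots\Phi_1(x_{i(1)})=\omega^{f(x)}\,\mathrm{Id},\tag{5}
$$
where $i(j)\in[k]$ is congruent to $j$ modulo $k$. With $E_0:=E_{4k}$, define
$$
\Gamma_{i,c}(E)=\big(E_j-\Phi_j(c)E_{j-1}\big)_{j=i,\,i+k,\,i+2k,\,i+3k}.
$$
Property 1 follows by computing $E_1,E_2,\dots$ in turn.

Now suppose that the components with $j<4k$ vanish. By (5), the component with $j=4k$ equals $(1-\omega^{f(x)})E_0$. If $f(x)=0$, it vanishes too, and linearity gives property 3. If $f(x)=1$, it vanishes only when $E_0=0$, and then $E=0$. This gives property 2. ∎

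*The requests.* We use $M$ background files $G_1,\dots,G_M$ and $n_0=kq+1$ main files. The main files are $V_*$ and $V_{i,c}$, for $i\in[k]$ and $c\in\mathbb Z_q$. By the choice of $q$, we have $M+n_0\le N$.

For a set $A$ of at most $k$ main files and a main file $V\notin A$, let $[A\to V]$ be the following profile. Users $1,\dots,|A|$ request the files of $A$ in a fixed order, user $K$ requests $V$, and all others request $G_1$.

For $x\in\mathcal X$, form a list of profiles in this order:

- $[\{V_{1,x_1},\dots,V_{i-1,x_{i-1}}\}\to V_{i,x_i}]$ for $i=1,\dots,k$. Call the last of these $\mathbf d^-_x$.
- $\mathbf d^+_x=[\{V_{1,x_1},\dots,V_{k,x_k}\}\to V_*]$.
- $[\{V_*\}\to V_{i,c}]$ for all $i$ and all $c\ne x_i$.
- For each $j\in[M]$, $KN$ copies of the profile $\mathbf b_j$, in which users $1,\dots,k$ request $G_j$ and user $K$ requests $G_{\min\{j,M-1\}}$.

The list has length $\ell=n_0+KNM\le2KNM$. Let $\sigma=n_0-1+\sum|A|$, where the sum runs over its first $n_0$ entries. This number does not depend on $x$.

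**Lemma 4.** *For every $L\in\mathcal L(M)$ and every $x$, the sum of $L$ over the list of $x$ is at least $\sigma$.*

*Proof.* By continuity, it suffices to treat an actual scheme. Measure entropy in units of $F$ bits. Let $G=(G_1,\dots,G_M)$ and $\xi=\sum_jL(\mathbf b_j)$.

A user $u\le k$ decodes $G_j$ in the profile $\mathbf b_j$, so $H(G|Z_u)\le\xi$. Hence
$$
H(Z_u|G)=H(Z_u)+H(G|Z_u)-M\le\xi.
$$
The same argument with $G_1,\dots,G_{M-1}$ gives $H(Z_K|G)\le1+\xi$.

Let $C=(G,Z_1,\dots,Z_k)$ and $C'=(C,Z_K)$, and let $\mathbf V$ denote all the main files. Since $\mathbf V$ is independent of $G$,
$$
I(\mathbf V;C)\le k\xi,\qquad I(\mathbf V;C')\le1+K\xi .
$$
Let $X$ be the message for $[A\to V]$. The pair $(X,C)$ determines the files of $A$, and $(X,C')$ determines $V$. Thus
$$
L([A\to V])\ge H(X|C)=H(A|C)+H(X|A,C)\ge|A|-k\xi+H(V|A,C').
$$
In the first $n_0$ entries of the list, every main file is the target $V$ exactly once, and $A$ always consists of earlier targets. By the chain rule,
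$$
\sum H(V|A,C')\ge H(\mathbf V|C')\ge n_0-1-K\xi.
$$
These entries therefore contribute at least $\sigma-(n_0k+K)\xi$. The background entries contribute $KN\xi$, and $KN\ge n_0k+K$. ∎

**Lemma 5.** *Let $\delta=1/(4kq)$. For every $f:\mathcal X\to\{0,1\}$ there is $L_f\in\mathcal L(M)$ whose sum over each list equals $\sigma$. Writing $L_{\mathbf 1}$ for the case $f\equiv1$, we have*
$$
L_f(\mathbf d_x^\pm)=L_{\mathbf 1}(\mathbf d_x^\pm)\pm\delta\,(1-f(x)),
$$
*and $L_f=L_{\mathbf 1}$ on all other listed profiles.*

*Proof.* Let each file consist of $4kq$ packets, each an element of $\Lambda$. One packet is then a fraction $\delta$ of a file. Let $E$ be the first $4k$ packets of $V_*$, and let $V^\circ_{i,c}$ be the first four packets of $V_{i,c}$.

Users $1,\dots,k$ store $G_1,\dots,G_M$. User $K$ stores $G_1,\dots,G_{M-1}$ and
$$
V^\circ_{i,c}+\Gamma_{i,c}(E)\qquad\text{for all }i,c.
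$$
These sums take $4kq$ packets, which is one file. The profiles $\mathbf b_j$ have rate zero.

For $[A\to V]$, the server sends all files of $A$ and all packets of $V$, with the following omissions.

- For $[\{V_*\}\to V_{i,c}]$, user $K$ learns $E$ and hence $V^\circ_{i,c}$. Four packets are omitted.
- For $\mathbf d_x^+$, user $K$ learns every $\Gamma_{i,x_i}(E)$. If $f(x)=1$, all $4k$ packets of $E$ are omitted, by property 2. If $f(x)=0$, all but $E_{4k}$ are omitted, by property 1.
- For $\mathbf d_x^-$ with $f(x)=0$, the last packet of $V^\circ_{k,x_k}$ is omitted. User $K$ learns $4k-1$ of the components in Lemma 3, computes the last by property 3, and recovers the packet from its cache.

For either value of $f(x)$, exactly $4k(q-1)+4k=4kq$ packets are omitted over the list of $x$. The sum of the rates is therefore $\sum(|A|+1)-1=\sigma$. The stated differences follow from the last two cases. ∎

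*Completing the proof.* In each slot, independently choose a uniform $x\in\mathcal X$ and a uniform entry of its list. By Lemma 4, every policy has expected cumulative rate at least $T\sigma/\ell$. By Lemma 5, $L_{\mathbf 1}$ has expected cumulative rate exactly $T\sigma/\ell$.

Let $\Sigma_x$ be the number of occurrences of $\mathbf d_x^-$ minus the number of occurrences of $\mathbf d_x^+$. Each of these profiles appears once in the list of $x$ and in no other list. So Lemma 2 applies to $\Sigma_x$ with $v=2T/(\ell q^k)$.

The oracle may use $L_f$ with $f(x)=0$ exactly when $\Sigma_x>0$. This saves $\delta\sum_x\max\{\Sigma_x,0\}$ relative to $L_{\mathbf 1}$. Since each $\Sigma_x$ is symmetric,
$$
R^*(T)\ge\frac{\delta q^k}{4}\min\{v,\sqrt v\}=\frac\delta4\min\Big\{\frac{2T}{\ell},\sqrt{\frac{2q^kT}{\ell}}\Big\}.
$$
The theorem follows from $\delta\ge1/(4N)$ and $\ell\le2KNM$. ∎

### D. Proof of Theorem 3

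Let $w$ be a nonnegative integer vector. Suppose that file $i$ consists of subfiles of $w(i,S)$ bits, and that user $k$ knows the subfiles with $k\in S$. Let $\lambda_{\mathbf d}(w)$ be the least length of a message that serves $\mathbf d$. As with the broadcast rate in [20], put $\beta_{\mathbf d}(w)=\inf_j\lambda_{\mathbf d}(jw)/j$.

**Lemma 6.** *The function $\beta_{\mathbf d}$ extends to a continuous, homogeneous, convex function on the nonnegative orthant. At a point with positive coordinates, each subgradient $h$ has entries in $[0,1]$ and vanishes on the files not requested in $\mathbf d$. For $p\in\mathcal P$, the vector $(\beta_{\mathbf d}(p))_{\mathbf d}$ lies in $\mathcal L_u(M)$, and the uncoded oracle pays $\min_{p\in\mathcal P}\sum_t\beta_{\mathbf d_t}(p)$.*

*Proof.* The function $\lambda_{\mathbf d}$ has three properties:

- It is subadditive, since messages can be concatenated.
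- It is nondecreasing, since surplus bits can be fixed to zero.
- It is at most the total size of the requested files.

By Fekete's lemma, the infimum defining $\beta_{\mathbf d}$ is a limit. So $\beta_{\mathbf d}$ is homogeneous and inherits the three properties. They make it 1-Lipschitz in $\ell_1$, so it extends to rational and then to real vectors. A homogeneous subadditive function is convex.

Decreasing one coordinate does not increase $\beta_{\mathbf d}$, so $h\ge0$. Increasing the coordinate $(i,S)$ by 1 increases $\beta_{\mathbf d}$ by at most 1, and by 0 if file $i$ is not requested. This gives the remaining claims about $h$.

An uncoded scheme with fractions $p$ has $L(\mathbf d)\ge\lambda_{\mathbf d}(Fp)/F\ge\beta_{\mathbf d}(p)$. Conversely, take $p\in\mathcal P$, round $Fp(i,S)$ down for $S\ne\emptyset$, and leave the remaining bits uncached. As $F\to\infty$, the optimal rates converge to $\beta_{\mathbf d}(p)$ for every $\mathbf d$. ∎

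*Upper bound.* Under $p_1$, each user stores a fraction $M/(N+M)$ of every file, so $p_1\in\mathcal P$. All iterates have positive coordinates, because $z\ln z$ has derivative $-\infty$ at zero.

Fix $p\in\mathcal P$. The memory constraints give $\sum_{i,S}|S|\,p(i,S)\le KM$. Therefore
$$
D(p\|p_1)\le\sum_{i,S}p(i,S)\Big(|S|\ln\frac NM+K\ln\Big(1+\frac MN\Big)\Big)\le KM\ln\frac{eN}M.\tag{6}
$$
First-order optimality of $p_{t+1}$ gives
$$
\eta\langle h_t,p_{t+1}-p\rangle\le D(p\|p_t)-D(p\|p_{t+1})-D(p_{t+1}\|p_t).\tag{7}
$$
Let $\tau_i$ be the total variation distance between $p_t(i,\cdot)$ and $p_{t+1}(i,\cdot)$. By Lemma 6 and Pinsker's inequality,
$$
\eta\langle h_t,p_t-p_{t+1}\rangle-D(p_{t+1}\|p_t)\le\sum_{i\text{ requested}}(\eta\tau_i-2\tau_i^2)\le\frac{K\eta^2}8.\tag{8}
$$
Add (7) and (8), and sum over $t$. Using convexity and (6), we obtain
$$
\sum_{t=1}^T\big(\beta_{\mathbf d_t}(p_t)-\beta_{\mathbf d_t}(p)\big)\le\frac{KM\ln(eN/M)}{\eta}+\frac{\eta KT}{8}=K\sqrt{\tfrac12MT\ln\frac{eN}M}.
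$$

*Lower bound.* We combine Proposition 1 with the single-cache pairing argument of [11], [12]. Give the users disjoint sets of $2M$ files. In every slot, let each user independently request a uniform file from its own set.

The $2M$ simultaneous cyclic shifts of a profile are equally likely, and together they contain $2KM$ distinct files. By Proposition 1, every scheme has expected rate at least $K/2$. So every policy pays at least $KT/2$ in expectation.

Split each user's files into $M$ pairs. The oracle may store the more frequently requested file of each pair and serve misses by unicast. This costs $KT/2-\frac12\sum|S|$, where $S$ ranges over the differences in request counts within the $KM$ pairs. Lemma 2 with $v=T/M$ gives
$$
R_u^*(T)\ge\frac{KM}4\min\Big\{\frac TM,\sqrt{\frac TM}\Big\}=\frac K4\min\{T,\sqrt{MT}\}.
$$
∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Take $a=\lceil(r+1)/\theta\rceil$ and $T=K^a$, so that $K^rT^{1-\theta}\le T$. Put $\gamma=1/(2c_0a\ln^2(2a))$ and $\Delta=\lfloor K^{2\gamma}\rfloor$. Suppose that a policy has the stated guarantee. Averaging it over the requests of Theorem 1, and using $\rho\ge1$, gives $\Delta\rho T\le(K^\gamma+1)\rho T$. This is false for large $K$. ∎

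*Corollary 2.* Take $a=3$, $T=K^3$ and $\Delta=\lfloor K^{2\gamma}\rfloor$, where $0<\gamma\le1/4$ is small enough for Theorem 1 to apply. Apply that theorem to Algorithm 1 with cache size $\Delta$, and let $\mathcal D_f$ be the resulting distribution. By Theorem 3, every $L\in\mathcal L_u(\Delta)$ satisfies
$$
\Delta\rho\ \le\ \mathbb E_{\mathcal D_f}[L(\mathbf d)]+\sqrt{\frac{\Delta\ln(eK)}{2K}} .
$$
For large $K$, the last term is at most $1\le\rho$. Hence $\mathbb E_{\mathcal D_f}[L(\mathbf d)]\ge(\Delta-1)\rho\ge K^\gamma\rho$. The coded placement of Theorem 1 has cache size 1 and rate at most $\rho$. ∎
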